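# Blind but Competitive: The Price of Removing Selective Evidence from Agent Leaderboards

Claude

*Autonomous unpublished manuscript*

## Abstract

Agent leaderboards often rest on evidence that is too costly or sensitive to publish in full. Worst-case certificates remain sound under partial release, but the reporter decides which comparisons get certified. A *blind* policy removes that choice by selecting each evidence bundle without looking at unpublished values. We determine the worst-case price of blindness, up to constants, for additive scores and arbitrary disclosure costs. Suppose each bundle's conditional mean, given the others, stays at least a known fraction $\tau$ of its range away from both bounds. If each bundle belongs to one system, a polynomial-time blind policy resolves any declared set of comparisons at $O(1/\tau)$ times the expected cost paid by a reporter who sees everything. If bundles are shared among $n$ systems, the factor is $O(\log n/\tau)$. Both orders are optimal, the second for $\tau\ge 2/n$. For independent bundles with known finite distributions, we obtain factors $O(1)$ and $O(\log n)$ against every ignorable release, a class containing all adaptive policies. This removes the dependence on coefficient size from the known guarantee for stochastic ranking of linear functions. The remaining logarithm is necessary unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Our constants are large, and we report no experiments.

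## 1 Introduction

Readers of an agent leaderboard rarely see every record behind it. Publishing a record can expose a hidden task, reveal private state, or require a very long trace. A report therefore has to decide which evidence to open.

Li et al. (2026) show that this decision matters even when every record is authentic. Their checker accepts a comparison only if it survives all completions of the unopened evidence. A sender who knows the ledger cannot make this checker accept a false claim, but can steer it toward chosen true ones. In their experiments, an equal quota removes the effect at a budget where it also certifies nothing.

This leaves a design question. Can the sender's choice be removed without giving up the economy of partial release?

We study *blind* policies, which choose each bundle from public data, public coins, and the values already released. A checker can replay such a policy, so the sender has nothing left to select. The difficulty is cost. Bundles differ in price and weight, one bundle can serve many comparisons, and the policy does not know which comparisons will be close.

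We measure cost against two standards. On *balanced* ledgers, the standard is the fully informed sender of Li et al. When independent *forecasts* are available, it is the best release whose selection carries no information about unopened values. Table 1 gives the resulting factors.

| Ledger and competitor | One system per bundle | Shared bundles |
|---|---|---|
| $\tau$-balanced; any release | $\Theta(1/\tau)$ | $\Theta(\log n/\tau)$ |
| Independent, known law; any ignorable release | $O(1)$ | $O(\log n)$ |

*Table 1: Worst-case ratio of expected costs for resolving all declared comparisons among $n$ systems. The top-right lower bound assumes $\tau\ge2/n$. The bottom-right order is optimal for polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The bottom row also settles the approximability of a problem studied by Deshpande et al. (2014): ranking linear functions of independent variables that are costly to read. Their ratio is $O(\log(nD))$, where $D$ bounds the sum of a function's absolute integer coefficients. We remove $D$, and we obtain a constant when the functions use disjoint variables.

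All upper bounds come from one construction. It is a lottery over releases that matches an unknown competitor on most interval endpoints at once. The same lottery gives a tight bound on what a capped sender can certify beyond the blind release.

## 2 Related Work

**Partial evidence in evaluation.** We adopt the disclosure frame and worst-case checker of Li et al. (2026). They optimize the release for a chosen target with the ledger in view. Exact certificates from partial evaluations have also been studied for model choice (Kuboyama, 2026) and top-$k$ selection (Sui and Tang, 2026).

**Stochastic evaluation.** The bound of Deshpande et al. (2014) is the best we know for ranking general linear functions. Ghuge et al. (2022) give a constant factor for placing *one* random sum among fixed thresholds. Following Jiang et al. (2020a), they truncate rewards and aim to collect as much as the optimal policy does. We borrow that viewpoint. Applying it to each comparison separately would charge a competitor's bundle once for every comparison it serves. Our main step chooses all truncations jointly, so that each bundle is charged only a constant multiple of its cost per round.

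**Explorable uncertainty.** Constant factors are known for pairwise comparisons when a single query reveals a whole score (Bampis et al., 2021). Megow and Schlöter (2023) introduce a related balance parameter for finding a minimum-weight set. Against a fully informed optimum, they obtain $O(1/\tau)$ for disjoint sets and lose further logarithmic factors in general. We use the witness-set idea from this literature (Bruce et al., 2005; Erlebach et al., 2008).

**Other tools.** Our lottery resembles the stable lotteries of committee selection, and our capped policy follows their iterated rounding (Jiang et al., 2020b). Setting aside bundles that are certain to be opened comes from knapsack-cover rounding (Carr et al., 2000; Kolliopoulos and Young, 2005). We also use multiplicative weights (Arora et al., 2012), vertex-cover payments (Bar-Yehuda and Even, 1981), a doubling analysis (Im et al., 2016), and partition systems (Feige, 1998).

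## 3 Disclosure Without Selection

### 3.1 Frames and blind policies

A frame has $n\ge2$ systems, $M$ bundles, and a set $\mathcal P$ of pairs of systems. Bundle $e$ has a positive integer cost $c_e$ and a value $X_e$, rescaled so that its authenticated bounds are $[0,1]$. System $j$ has score

$$\theta_j=A_{j0}+\sum_e A_{je}X_e,$$

with public rational coefficients of either sign. The frame is *owned* if each bundle affects at most one system. This is the model of Li et al. (2026). A general frame also allows shared evidence, such as a head-to-head match.

Opening a set $S$ costs $c(S)=\sum_{e\in S}c_e$. A pair $\{i,j\}$ is *resolved* if $\theta_i-\theta_j$ has the same sign (positive, negative, or zero) under every completion of the unopened values.

Our upper bounds use only two properties of resolution. It persists when the range of $\theta_i-\theta_j$ shrinks, and it holds when that range is a point. They therefore also cover the convention of Deshpande et al. (2014), under which a weak inequality suffices.

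A *blind policy* opens bundles one at a time. Each choice, including the choice to stop, depends only on public inputs, its own coins, and previously opened values. It pays for everything it reads.

A *competitor* is a random set $S^*$ chosen with access to the whole ledger but not to the policy's coins. It pays only $c(S^*)$.

### 3.2 Two standards of comparison

**Balanced setting.** For a known $\tau\in(0,1/2]$, every bundle satisfies

$$\tau\le \mathbb E[X_e\mid (X_f)_{f\ne e}]\le1-\tau \quad\text{almost surely.}$$

The law is otherwise arbitrary and unknown. Every competitor is *admissible*, and we set $\kappa=1/\tau$.

This covers any fixed ledger with values in $[\tau,1-\tau]$. It also covers trials that are independent given latent skills and task difficulties, with success probabilities in that range.

**Forecast setting.** The bundles are independent, with explicitly given finite rational distributions. No balance is assumed. A competitor is *admissible* if it is *ignorable*: for every set $T$, the probability $\Pr(S^*=T\mid X=x)$ depends only on $x_T$ (Rubin, 1976). We set $\kappa=1$.

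Every adaptive policy that releases what it reads is ignorable, including one designed to favor a target. Some ignorable rules have no such sequential form (Robins and Gill, 1997).

**Worked binary example.** A system has 1,000 independent unit-cost trials, each succeeding with probability $0.1$. One success is enough to beat a fixed baseline. A fully informed sender almost always pays 1, while a blind policy pays about 10 on average. The factor $\kappa$ accounts for this advantage. The sender's rule is not ignorable, because it opens a trial on account of its value.

## 4 The Price of Blindness

Theorems 1–3 hold in both settings. Throughout, $C$ is an absolute constant, and running time is polynomial in the bit length of the inputs and opened values. Proofs appear in Appendix A.

### 4.1 Complete certificates

**Theorem 1 (Owned evidence).** *In every owned frame, a polynomial-time blind policy resolves all of $\mathcal P$ at expected cost at most*

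$$C\kappa\,\mathbb E\,c(S^*)$$

*for every admissible competitor that always resolves $\mathcal P$. The same holds when the goal is to certify the set of top $k$ systems, with ties broken by a fixed order.*

The factor does not depend on the numbers of systems, bundles, or comparisons. It is also independent of the costs and coefficients.

**Theorem 2 (Shared evidence).** *In every frame with $\mathcal P\neq\emptyset$, a polynomial-time blind policy resolves all of $\mathcal P$ at expected cost at most*

$$C\kappa\,(1+\log_2|\mathcal P|)\,\mathbb E\,c(S^*)$$

*for every admissible competitor that always resolves $\mathcal P$.*

Taking all pairs in the forecast setting gives an $O(\log n)$-approximation for ranking $n$ linear functions.

### 4.2 Capped releases

Under a binding cap, some comparisons stay unresolved. We then ask how much a sender could certify that the blind policy misses.

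**Theorem 3 (Residual discretion).** *Fix any frame, nonnegative rational weights on $\mathcal P$ summing to one, and an integer cap $B\ge1$. There is a polynomial-time blind policy that never spends more than $B$ and has the following property. For every $b$ and every admissible competitor that never spends more than $b$, the expected weight of pairs resolved by the competitor but not by the policy is at most*

$$C\kappa\, b/B.$$

One policy serves against all such competitors, whatever their objectives. The bound concerns *which* pairs are resolved, so missing a pair cannot be offset by resolving another.

For example, suppose system $j$ occurs in $d_j\ge1$ pairs, and give $\{i,j\}$ weight $(1/d_i+1/d_j)/n$. Theorem 3 then bounds the expected positive gain in win-only attention (Li et al., 2026) that a single release can produce, averaged over systems.

### 4.3 Why the factors are necessary

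**Theorem 4 (Matching lower bounds).** *The following hold with binary values and unit costs.*

1. *For every $\tau\in(0,1/2]$, some owned balanced instance forces every blind policy resolving $\mathcal P$ to pay at least $1/(4\tau)$ times the expected cost of a competitor. For integers $1\le b\le\tau B$, some owned balanced instance forces the missed weight in Theorem 3 to be at least $b/(12\tau B)$.*
2. *For all sufficiently large $m$ and all $\tau\in[1/m,1/2]$, some balanced instance with $2m$ systems and all pairs forces every blind policy to have cost ratio $\Omega(\log m/\tau)$.*
3. *In the forecast setting with shared bundles and all pairs, no polynomial-time blind policy has ratio $o(\log n)$ to the best blind policy, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The first two parts place no limit on computation.

## 5 The Policy

### 5.1 Endpoints as gauges

Consider an affine form with coefficients $\gamma_e$, such as a score or a score difference. Opening $e$ moves one endpoint of its range inward by $|\gamma_e|X_e$ and the other by $|\gamma_e|(1-X_e)$.

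We call each endpoint a *gauge*. For gauge $r$, write $a_{re}\ge0$ for this movement, $v_{re}=|\gamma_e|$ for the *width*, and $a_r(S)=\sum_{e\in S}a_{re}$. The gauge is *beaten* if $a_r(S^*)>a_r(S)$, where $S$ is the policy's current release. If neither gauge of a form is beaten, the policy's range lies inside the competitor's.

For $\rho\in[0,\infty]$, with $\infty\cdot0=0$, define the truncated gain and its *price*:

$$z_{re}(\rho)=\min\{1,\rho a_{re}\},\qquad
\pi_{re}(\rho)=\begin{cases}\min\{1,\rho v_{re}\}&\text{balanced setting,}\\ \mathbb E\,z_{re}(\rho)&\text{forecast setting.}\end{cases}$$

Prices are known before opening. Each is continuous, nondecreasing, and piecewise linear in $\rho$. It vanishes at zero and reaches its value at $\infty$ for some finite $\rho$.

### 5.2 One round

A *round* takes a scale $\beta>0$ and gauges with weights $w_r\ge0$ summing to one. Let $U$ be the unopened bundles with positive width in some input gauge. Put $N=|U|$ and $K=9\kappa$.

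A bundle of $U$ is *cheap* if $c_e\le\beta/N$. If $U$ has only cheap bundles, open them all and declare every gauge *settled*.

Otherwise, each probability vector $q$ on the non-cheap bundles defines a *plan*. Set

$$y_e=\beta q_e/c_e,\qquad L=\{e\text{ non-cheap}:y_e<1\}.$$

For each gauge, choose a finite $\rho_r$ with

$$\sum_{e\in L}y_e\,\pi_{re}(\rho_r)=K. \tag{1}$$

If there is none, set $\rho_r=\infty$; the sum is then below $K$. The plan's *load* on a bundle is

$$\ell_e=\frac{\beta}{c_e}\sum_r w_r\,\pi_{re}(\rho_r)\quad(e\in L),\qquad \ell_e=0\quad(e\notin L).$$

The round has three steps.

1. **Build the lottery.** Start with $\omega_e=1$ for every non-cheap bundle. Repeat $N^2$ times: record the plan for $q\propto\omega$, then multiply each $\omega_e$ by $1+\lceil\ell_e\rceil/N$. Nothing is opened in this step.
2. **Draw a plan.** Choose one recorded plan uniformly, and open $U\setminus L$.
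3. **Sample.** Form $R\subseteq L$ by including each $e$ independently with probability $y_e$. Open $R$ if $c(R)\le64\beta$.

Gauge $r$ is *settled* if $\rho_r=\infty$, or if $R$ was opened and $\sum_{e\in R}z_{re}(\rho_r)\ge1$. The policy can observe this event.

**Theorem 5 (Endpoint domination).** *A round costs at most $66\beta$. Let $S^*$ be admissible, $c^*=c(S^*\cap U)$, and $\Lambda=2^{18}\kappa$. Conditional on the policy's history before the round, the following hold at its end:*

- *(a) each gauge is unsettled with probability at most $1/32$;*
- *(b) $\sum_r w_r\Pr(r\text{ is settled and beaten})\le18\kappa\,\mathbb E c^*/\beta$;*
- *(c) $\sum_r w_r\Pr(r\text{ is beaten and }c^*\le\beta/\Lambda)\le1/16$.*

To beat a settled gauge, the competitor must collect a unit of truncated gain. A single plan may leave some inexpensive bundle that supplies this gain for many gauges. Later plans shift spending toward such bundles. On average over the lottery, no bundle offers much gain for its cost.

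### 5.3 Scheduling the rounds

**Owned evidence.** Each system starts with debt 1. While some pair is unresolved, take the first such pair and subtract the smaller of its two debts from both. When a system clears a debt originally equal to $2^h$, it runs a round at scale $2^h$ on its own two gauges, equally weighted. It then receives debt $2^{h+1}$.

**Shared evidence.** An *epoch* gives equal weight to the two gauges of $\theta_i-\theta_j$ for every pair unresolved at its start. It runs rounds at scales $1,2,4,\dots$ until at most half of those pairs remain. Epochs repeat until none remain.

**Capped release.** Split each pair's weight equally between the two gauges of its difference. For $h=0,\dots,\lceil\log_2B\rceil$, run a round at scale $B/(132\cdot2^h)$ on the gauges not yet settled, with their weights renormalized. Stop early if no weight remains.

## 6 Discussion

**What should a report commit to?** Besides the frame, it can register the policy and its parameter $\tau$ or its forecasts. Public coins are drawn after the ledger is committed. The checker reruns the policy on the opened values and rejects any other release. The absence of selection then becomes a property that can be checked.

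**Interpreting the assumptions.** Balance and forecasts affect only the cost and coverage guarantees. If they are wrong, every reported comparison is still sound and the release can still be replayed. The first two schedules also still resolve every pair.

## 7 Conclusion

A sender's freedom to choose evidence can be removed at a price that we determine up to constants. On balanced ledgers, it is of order $1/\tau$ for owned evidence, and sharing adds a logarithm. With independent forecasts, blind release is within a constant of every ignorable release for owned evidence, and within a logarithm in general.

## 8 Limitations

The proofs give constants of order $10^8$ in Theorems 1 and 2 and about $5{,}000$ in Theorem 3. They establish growth rates and do not predict savings on current benchmarks. Scores must be affine, costs additive, and opened values exact. Ledgers that are both dependent and unbalanced are not covered.

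Theorem 3 compares a larger blind cap with a smaller sender cap. It does not bound each target's attention gap at equal caps. We also leave open the best factor when each bundle is shared by only a few systems.

## 9 Ethical Considerations

Blind release moves discretion to the choice of frame, forecasts, and comparison weights. These should be published before outcomes are known. A replayable certificate does not establish that the tasks are valid or that the registered ledger is complete.

## A Complete Proofs

### A.1 Histories and ignorable releases

A history consists of the policy's coins and opened values so far. Once the coins are fixed, whether a history occurs depends only on the values it opens. Conditioning on it therefore amounts to conditioning the ledger on those values.

In the balanced setting, unopened bundles remain balanced. In the forecast setting, the law remains a product, with the opened coordinates constant. In both settings, the law of $S^*$ given the ledger is unchanged. The next lemma thus applies after any history.

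**Lemma 1.** *Let the bundles be independent and $S^*$ ignorable.*

1. *The event $\{e\in S^*\}$ is independent of $X_e$.*
2. *If $g_e\ge0$ and $\mathbb E g_e(X_e)=1$ for all $e$, then $\mathbb E\prod_{e\in S^*}g_e(X_e)=1$.*

*Proof.* Write $\varphi_T(x_T)=\Pr(S^*=T\mid X=x)$. Then $\Pr(e\notin S^*\mid X=x)=\sum_{T\not\ni e}\varphi_T(x_T)$ does not involve $x_e$. Independence of the bundles gives the first part.

For the second, independence lets us insert the missing factors:

$$\sum_T\mathbb E\Big[\varphi_T(X_T)\prod_{e\in T}g_e(X_e)\Big]=\mathbb E\Big[\sum_T\varphi_T(X_T)\prod_{\text{all }e}g_e(X_e)\Big]=1.\qquad\square$$

### A.2 Endpoint domination

If $U$ has only cheap bundles, the round costs at most $\beta$ and no gauge can be beaten. Assume otherwise.

**Lemma 2.** *Every bundle has average load at most $2K$ over the recorded plans.*

*Proof.* A cheap bundle has load zero. A non-cheap bundle has $\ell_e\le\beta/c_e<N$, so $\lceil\ell_e\rceil/N\in[0,1]$. By the choice of the $\rho_r$, every plan satisfies

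$$\sum_e q_e\ell_e=\sum_r w_r\sum_{e\in L}y_e\pi_{re}(\rho_r)\le K.$$

Each update therefore multiplies $\sum_e\omega_e$ by at most $1+(K+1)/N$. The final sum is at most $N\exp(N(K+1))$.

Let $\bar\ell_e$ be the average load. Since $1+s\ge2^s$ on $[0,1]$, the final $\omega_e$ is at least $2^{N\bar\ell_e}$. Taking logarithms and using $K\ge9$,

$$\bar\ell_e\le\frac{K+1+(\ln N)/N}{\ln2}\le2K.\qquad\square$$

For the drawn plan, abbreviate $z_{re}=z_{re}(\rho_r)$ and $\pi_{re}=\pi_{re}(\rho_r)$. Define

$$Z_r=\sum_{e\in S^*\cap L}z_{re},\qquad \Pi_r=\sum_{e\in S^*\cap L}\pi_{re}.$$

**Lemma 3.** *If $r$ is settled and beaten, then $Z_r\ge1$.*

*Proof.* After the round, every bundle outside $L$ with positive width is open. Hence $a_r(S^*\setminus L)\le a_r(S\setminus L)$.

Suppose $Z_r<1$. If $\rho_r=\infty$, each $z_{re}$ is the indicator of $a_{re}>0$, so $a_r(S^*\cap L)=0$. If $\rho_r$ is finite, it is positive and no term of $Z_r$ is truncated. Because $r$ is settled,

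$$\rho_r\,a_r(S^*\cap L)=Z_r<1\le\sum_{e\in R}z_{re}\le\rho_r\,a_r(S\cap L).$$

In both cases $a_r(S^*)\le a_r(S)$. $\square$

*Proof of Theorem 5.* Cheap bundles cost at most $\beta$ in total. Those with $y_e\ge1$ cost at most $\sum_e c_ey_e=\beta$. The sample adds at most $64\beta$.

*(a)* Fix a plan with $\rho_r$ finite. Given the other values, each $e\in L$ has expected truncated gain at least $\pi_{re}/\kappa$. In the forecast setting this is an equality. In the balanced setting, $a_{re}=v_{re}\xi$ with $\xi\in\{X_e,1-X_e\}$, and

$$\min\{1,\rho_r v_{re}\xi\}\ge\xi\min\{1,\rho_r v_{re}\}.$$

Use $\exp(-z)\le1-0.63z$ on $[0,1]$, and condition on the bundles of $L$ and their sampling coins one at a time. Equation 1 gives

$$\mathbb E\exp\Big(-\sum_{e\in R}z_{re}\Big)\le\prod_{e\in L}\Big(1-\frac{0.63\,y_e\pi_{re}}{\kappa}\Big)\le\exp(-5.67).$$

So the sum is below one with probability at most $\exp(-4.67)<1/64$. Since $\mathbb E c(R)\le\beta$, the sample is discarded with probability at most $1/64$.

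*(b)* Given the history, the drawn plan is independent of $(X,S^*)$. Lemma 2 yields

$$\mathbb E\Big[\sum_r w_r\Pi_r\,\Big|\,X,S^*\Big]=\sum_{e\in S^*\cap U}\frac{c_e\bar\ell_e}{\beta}\le\frac{18\kappa\,c^*}{\beta}. \tag{2}$$

In the balanced setting, $Z_r\le\Pi_r$ always. In the forecast setting, $\mathbb EZ_r=\mathbb E\Pi_r$ for each plan, by Lemma 1(1). Lemma 3 and Markov's inequality now give (b).

*(c)* By Lemma 3, a beaten gauge falls into one of three cases:

- it is unsettled;
- $\Pi_r>1/200$;
- $Z_r\ge1$ and $\Pi_r\le1/200$.

The first case has probability at most $1/32$. By Equation 2 and Markov's inequality, the second case together with $c^*\le\beta/\Lambda$ has weighted probability at most $200\cdot18/2^{18}<1/64$.

The third case is impossible in the balanced setting. In the forecast setting, fix the plan and apply Lemma 1(2) with

$$g_e=\frac{1+200z_{re}}{1+200\pi_{re}}\quad(e\in L),\qquad g_e=1\quad(e\notin L).$$

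In the third case,

$$\prod_{e\in S^*}g_e\ge(1+200Z_r)\exp(-200\Pi_r)\ge\frac{201}{\exp(1)}>64.$$

This has probability at most $1/64$. The three bounds sum to $1/16$. $\square$

**Running time.** Each $\omega_e$ is a product of at most $N^2$ fractions $(N+s)/N$ with integer $0\le s\le N$, so it has polynomial bit length. Equation 1 is solved exactly by sorting the breakpoints of a piecewise linear function. A round thus takes polynomial time. At any scale $\beta\ge M\max_e c_e$, it opens all of $U$.

### A.3 Owned evidence

We use the following bound for $x\ge0$:

$$\sum_{h\ge0:\,2^h<x}2^{h+1}\le4x. \tag{3}$$

*Proof of Theorem 1.* Call the amount subtracted from both debts in one step a *payment*, and let $Y$ be the sum of all payments. The scales of the executed rounds sum to at most $2Y$. The policy therefore costs at most $132Y$.

We first check termination. Let $H$ be the least integer with $2^H\ge M\max_e c_e$. A system that has run scale $2^H$ is fully open. Every unresolved pair contains a system that is not, so $Y\le n2^{H+1}$. Each system thus runs $O(H+\log n)$ rounds, and each payment triggers a round.

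Call a system *behind* if one of its gauges is beaten. A system that is not behind never becomes so. If neither member of a pair is behind, both current score intervals lie inside the competitor's. In an owned frame, the range of a score difference is the difference of the two intervals, so that pair is resolved. Every payment therefore reduces the debt of a system that is behind.

Let $c_j^*$ be the competitor's spending on system $j$. If $j$ is ever behind, then $c_j^*\ge1$, which covers its first debt. It receives payments toward debt $2^{h+1}$ while behind only if it ran scale $2^h$ and was behind afterward. Calling this event $F_{jh}$, we have

$$Y\le\sum_j\Big(c_j^*+\sum_{h\ge0}2^{h+1}\mathbf 1[F_{jh}]\Big).$$

Let $u_{jh}$ be the probability that $j$ runs scale $2^h$. Apply Theorem 5(c) at the start of that round, where each gauge has weight $1/2$:

$$\Pr(F_{jh})\le\frac{u_{jh}}8+\Pr(\Lambda c_j^*>2^h).$$

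Also $\sum_{j,h}2^hu_{jh}\le2\,\mathbb EY$ and $\sum_jc_j^*\le c(S^*)$. With Equation 3, these give

$$\mathbb EY\le(1+4\Lambda)\,\mathbb Ec(S^*)+\tfrac12\,\mathbb EY.$$

Since $Y$ is bounded, $\mathbb EY\le10\Lambda\,\mathbb Ec(S^*)$. This proves the first claim.

For top-$k$ certification with $1\le k<n$, only the choice of pair changes. Write $[\underline\theta_j,\overline\theta_j]$ for the current intervals, and use stars for the competitor's. Break equalities between different systems by the fixed order. A certificate is a $k$-set whose lower endpoints all exceed every upper endpoint outside it.

Suppose there is no certificate yet. Let $Q$ contain the $k+1$ systems with the highest upper endpoints, and let $i\in Q$ have the lowest lower endpoint. Some other $j\in Q$ has $\underline\theta_j<\overline\theta_i$, since otherwise $Q\setminus\{i\}$ is a certificate. The intervals of $i$ and $j$ overlap, so they are not both fully open. The policy pays this pair.

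Suppose neither is behind. They then overlap for the competitor too, so its certificate $T$ contains both or neither.

- If it contains both, some $f\in Q$ lies outside $T$. Then $\theta_f\ge\underline\theta_f>\underline\theta_i\ge\underline\theta_i^*>\overline\theta_f^*\ge\theta_f$.
- If it contains neither, some $f\in T$ lies outside $Q$. Then $\theta_f\le\overline\theta_f<\overline\theta_i\le\overline\theta_i^*<\underline\theta_f^*\le\theta_f$.

Both are contradictions. One member of the paid pair is behind, and the preceding argument applies unchanged. $\square$

### A.4 Shared evidence and capped releases

If the competitor resolves a pair and the policy does not, one of the two gauges of its difference is beaten. Both proofs use this fact.

*Proof of Theorem 2.* We may assume some pair is initially unresolved, so $c(S^*)\ge1$. There are at most $1+\log_2|\mathcal P|$ epochs. Each ends by scale $2^H$, with $H$ as above.

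Fix an epoch number. Let $u_h$ be the probability that this epoch occurs and runs scale $2^h$. If it continues past that round, more than half its pairs are unresolved, so the beaten gauges have weight above $1/4$. Theorem 5(c) and Markov's inequality give

$$u_{h+1}\le\frac{u_h}{4}+\Pr(\Lambda c(S^*)>2^h).$$

Put $V=\sum_h2^hu_h$, which is finite. Multiplying by $2^{h+1}$ and summing with Equation 3,

$$V\le1+\tfrac12V+4\Lambda\,\mathbb Ec(S^*).$$

Thus $V\le10\Lambda\,\mathbb Ec(S^*)$. The epoch has expected cost at most $66V$, and summing over epochs completes the proof. $\square$

*Proof of Theorem 3.* The total cost is at most $66\sum_{h\ge0}B/(132\cdot2^h)=B$. If $b<1$, the competitor opens nothing, so assume $b\ge1$.

Let $W_h$ be the gauge weight still unsettled before round $h$. Theorem 5(a) gives $\mathbb EW_h\le32^{-h}$. In particular, the expected weight never settled is at most $1/B$.

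A settled gauge that is beaten at the end was already beaten just after the round that settled it. By Theorem 5(b), the expected beaten weight is at most

$$\frac1B+\sum_{h\ge0}32^{-h}\cdot\frac{18\kappa b\cdot132\cdot2^h}{B}\le\frac{2536\,\kappa b}{B}.$$

The missed pair weight is at most twice the beaten gauge weight. $\square$

### A.5 Lower bounds

*Proof of Theorem 4.* In parts 1 and 2, all values are independent Bernoulli$(\tau)$, so the ledger is balanced. By Lemma 1(1), a blind policy's expected number of opened successes is $\tau$ times its expected cost.

**Part 1.** Compare the sum of $N$ trials with a baseline of constant score $1/2$. Take $N$ large enough that $N(1-\tau)^N\le1$ and $(1-\tau)^N\le1/4$.

The competitor opens one success if there is one, and everything otherwise. Its expected cost is at most 2. A blind policy must open a success whenever one exists, so its expected cost is at least $3/(4\tau)$. This proves the first claim.

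For the second, take $m=\lceil2\tau B\rceil\le3\tau B$ independent copies with $N>B$, and weight their comparisons equally. Under cap $B$, a comparison can be resolved only by opening a success. A blind policy therefore resolves at most $\tau B\le m/2$ of them in expectation.

The $b$ comparisons it is least likely to resolve have total resolution probability at most $b/2$. The competitor opens one success in each of these when possible, resolving at least $3b/4$ in expectation. The expected missed weight is at least $b/(4m)\ge b/(12\tau B)$.

**Cover frames.** For the remaining parts, take $M$ subsets of $\{1,\dots,m\}$ and make each a bundle. For each element $u$, create two systems with scores

$$(M+1)u+\sum_{e\ni u}X_e\qquad\text{and}\qquad(M+1)u+\tfrac12.$$

Pairs belonging to different elements are resolved from the start. If the successful bundles cover all elements, a release resolves all pairs exactly when its opened successes form a cover.

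**Part 2.** Put

$$d=\lceil40\ln m\rceil,\qquad G=\lceil\tau^{-2d}\rceil,\qquad s=\lfloor(d\ln m)/4\rfloor.$$

Create $G$ groups of $d$ bundles. In each group, assign every element to one bundle, uniformly and independently. Call a family of bundles *spread* if it has at most $s$ members and at most $3d/4$ in any group.

A spread family with $s_g$ members in group $g$ misses a given element with probability

$$\prod_g(1-s_g/d)\ge\exp(-2s/d)\ge m^{-1/2}.$$

It is therefore a cover with probability at most $\exp(-\sqrt m)$. Since $\tau\ge1/m$, there are at most $(Gd+1)^s=\exp(O(\log^4m))$ spread families. For large $m$, we can fix the assignments so that none is a cover.

Now draw the ledger. Except with probability at most $\exp(-\tau^{-d})$, some group consists entirely of successes. The competitor opens such a group if possible, and everything otherwise. For large $m$, its expected cost is at most

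$$d+Gd\exp(-\tau^{-d})\le d+1.$$

Consider a blind policy's first $t=\lfloor s/(4\tau)\rfloor$ openings. They contain more than $s$ successes with probability at most $1/4$. When the policy first touches a group, that group's values are independent of its history. By Hoeffding's inequality, the group has more than $3d/4$ successes with probability at most $\exp(-d/8)\le m^{-5}$. The chance of touching any such group is at most $tm^{-5}=o(1)$.

So with probability at least $1/2$, a successful cover exists while the opened successes are spread. The policy is then unfinished. Its cost ratio is at least $t/(2d+2)=\Omega(\log m/\tau)$.

**Part 3.** For some constant $\eta>0$, approximating set cover on $m$ elements within $\eta\ln m$ is NP-hard (Dinur and Steurer, 2014). Take an instance with $M\ge2$ sets and optimum $\mathrm{opt}$. In its cover frame, let each bundle fail independently with probability $M^{-2}$.

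One blind policy opens an optimal cover, and opens everything if a member fails. Its expected cost is at most $\mathrm{opt}+1$.

The all-success ledger has probability at least $1/2$. Running a policy with ratio $\alpha$ on that ledger therefore produces a cover of expected size at most $2\alpha(\mathrm{opt}+1)\le4\alpha\,\mathrm{opt}$. With probability at least $2/3$, the size is at most $12\alpha\,\mathrm{opt}$. Since $n=2m$, a polynomial-time policy with $\alpha=o(\log n)$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$
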